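# Beyond ℓ₂: optimal group-wise error under spurious correlations in the overparameterized regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Muthukumar characterized the group-wise error of importance-weighted minimum-ℓ₂-norm interpolation in a Gaussian mixture with a spurious feature, and asked whether another inductive bias could do better. We answer this question instance by instance for dense signals. For each group, we find the best error exponent, including its constant, over all learners that treat coordinates symmetrically. When each coordinate is weak, this exponent is an explicit series whose first term is the ℓ₂ rate. The later terms measure differences between higher norms of the core and spurious means, and do not depend on the number of minority examples. They can dominate. On an instance with one minority example, every rotation-equivariant learner has chance-level minority error, while unweighted minimum-ℓ_p-norm interpolation has error $e^{-\Theta(\sqrt n)}$ for every $2<p<\infty$.

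## 1 Introduction

An overparameterized classifier can be accurate on average and still fail on a group that is rare in its training data. A standard model of this failure is a Gaussian mixture with a *core* mean $\mu_c$ and a *spurious* mean $\mu_s$ whose sign is reversed on the minority group [2, 3]. A standard remedy is to demand larger margins on minority examples.

Lai and Muthukumar [1] analyzed this remedy for ℓ₂ interpolation and ridge regression. Suppose there are $n_+$ majority and $n_-$ minority examples in dimension $d$, and let $R_\pm=\|\mu_c\|_2^2\pm\|\mu_s\|_2^2$. Their bounds show that the best importance weights give group $b\in\{+,-\}$ the error $\exp(-\Theta(L_b))$, where
$$L_b=\frac{n_+R_b^2+n_-R_{-b}^2}{d}.$$
If $R_-=0$, no amount of majority data improves the minority rate. They leave open whether their robustness-accuracy tradeoff is an information-theoretic limit or a consequence of the ℓ₂ bias.

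**Our contributions:** We consider all learners that have no prior knowledge of the positions or signs of the coordinates. Their classifiers need not be linear. Let $n=n_++n_-$ and $B=n\|[\mu_c;\mu_s]\|_\infty^2$. For bounded $B$, we determine the optimal exponent of each group on every instance (Theorem 1 and Proposition 1). If $B\log n\to0$, the optimal exponent is $(1+o(1))E_b/2$, where
$$E_b=L_b+\frac1d\sum_{k=3,5,\dots}\frac{n^k}{k!}R_{b,k}^2,\qquad R_{\pm,k}=\|\mu_c\|_{k+1}^{k+1}\pm\|\mu_s\|_{k+1}^{k+1}.\tag{1}$$
The sum is negligible for the majority. For the minority, it can exceed $L_-$ by a power of $n$.

An explicit linear classifier, which does not know the means, attains half of both optimal exponents at once (Theorem 2). We also compute the group-wise margins of importance-weighted minimum-ℓ_p-norm interpolation for all $1<p<\infty$ (Theorem 3). On an instance that satisfies the assumptions of [1], the unweighted interpolator has limiting expected minority error $1$, $1/2$ or $0$ according to whether $p<2$, $p=2$ or $p>2$ (Corollary 1).

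**Organization of paper:** Section 1.1 discusses earlier work. Section 2 states the results, Section 3 proves the lower bound, and Section 4 concludes. The remaining proofs are in the appendices.

### 1.1 Related work

The closest work is [1], which sharpened the bounds of [2, 4]; see Table 1. Precise errors of cost-sensitive ℓ₂ classifiers appear in [5, 6]. Lower bounds that cover many algorithms are known for nonparametric classification [7], for linear rules that separate the data with a margin [8], and for two-group regression [9]. These are worst-case bounds, whereas ours is matched on each instance.

It is well known that breaking rotational symmetry helps with sparse signals [10, 11]. Non-Euclidean interpolators without group structure are analyzed in [11–13], and minimax classification of sparse Gaussian vectors in [15]. Vasudeva et al. [14] observe that Adam improves worst-group accuracy, and support this with a population analysis of two-layer networks. Our improvement needs no sparsity: in Corollary 1, all coordinates have the same magnitude up to a factor $\sqrt3$.

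Two ingredients of our upper bounds are borrowed. Using coordinatewise posterior means as classifier weights is the empirical Bayes idea of Greenshtein and Park [16]. Estimating moments with Hermite polynomials is classical [17].

Our lower bound compares a permutation mixture with a product measure, as in compound decision theory [18–20]. Han and Niles-Weed [19] express the likelihood ratio as a permanent and bound its second moment from above. We need to bound it from below, and use matrix scaling with the van der Waerden inequality, as in [21]. To preserve the constant in an exponentially small error, we apply this comparison after a change of measure that removes the label from each coordinate's marginal law.

**Table 1: Minority error exponents.**

| | Learners | Exponent |
|---|---|---|
| Behnia et al. [2] | cost-sensitive ℓ₂ | $\Omega(R_+^2/d)$ |
| Lai and Muthukumar [1] | cost-sensitive ℓ₂, best weights | $\Theta(L_-)$ |
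| **This paper** ($B\log n\to0$) | best coordinate-symmetric learner | $(1+o(1))E_-/2$ |

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\varphi$ for the standard Gaussian density on $\mathbb R$ or $\mathbb R^2$, and $Q(s)=\Pr[Z>s]$ for $Z\sim\mathcal N(0,1)$. The coordinates of $\mathbb R^2$ are indexed by $+$ and $-$, with basis vectors $e_\pm$. For a multi-index $\ell\in\mathbb Z_{\ge0}^2$, $\mathrm{He}_\ell$ is the product of probabilists' Hermite polynomials and $h_\ell=\mathrm{He}_\ell/\sqrt{\ell!}$. The $h_\ell$ are orthonormal in $L^2(\varphi)$, and $\mathbb E\,\mathrm{He}_\ell(T)=\theta^\ell$ for $T\sim\mathcal N(\theta,I_2)$. Limits are taken along sequences of instances with $d\ge n\to\infty$. The constant $C$ may change between occurrences.

## 2 Optimal group-wise error characterizations

**Data distribution.** We use the model of [1]. An example with label $y\in\{\pm1\}$ from group $b$ is
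$$x=y\mu_b+z,\qquad \mu_b=[\mu_c;b\mu_s]\ne0,\qquad z\sim\mathcal N(0,I_d).$$

**Training dataset.** The learner sees $(x_i,y_i,b_i)_{i\le n}$. We condition on the labels and groups, with $n_+\ge n_-\ge1$. For each coordinate $j$, define
$$T_j=\Big(n_b^{-1/2}\sum_{i:\,b_i=b}y_ix_{ij}\Big)_{b=\pm},\qquad \theta_j=\big(\sqrt{n_+}\,\mu_{+,j},\ \sqrt{n_-}\,\mu_{-,j}\big).$$
The $T_j\sim\mathcal N(\theta_j,I_2)$ are independent.

**Assumptions on data.** Put $\varepsilon=\|\mu_+\|_\infty$, so that $B=n\varepsilon^2=\max_j\|\theta_j\|^2$. We always assume that $B$ is bounded. The average of $\|\theta_j\|^2$ is $nR_+/d$, so this is a coordinatewise version of the assumption $d\ge CR_+n$ in [1]. We will use the inequality
$$n^kR_{\pm,k}^2\le B^{k-1}\,nR_+^2.\tag{2}$$

**Estimators.** A *learner* is a measurable, possibly randomized, map from training sets to classifiers $\hat f:\mathbb R^d\to\{\pm1\}$. It is *coordinate-symmetric* if applying a signed permutation of coordinates to the training features applies the same transformation to its output, in distribution. It is *rotation-equivariant* if this holds for all orthogonal transformations.

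Some such restriction is needed for a bound on a fixed instance, since a learner could otherwise output $\mu_c$ without looking at the data. A coordinate-symmetric learner may still be designed with full knowledge of the magnitudes in $\mu_c$ and in $\mu_s$. Minimum-ℓ_p-norm interpolation is coordinate-symmetric. The estimators of [1] are rotation-equivariant.

**Generalization error.** The error on group $b$ is
$$\mathcal R_b(f)=\tfrac12\sum_{y=\pm1}\Pr[f(y\mu_b+z)\neq y].$$
A linear classifier $w$ has error $Q(\mathrm{mar}_b(w))$, where $\mathrm{mar}_b(w)=w^\top\mu_b/\|w\|$.

### 2.1 Error analysis results

For $t\in\mathbb R^2$, define
$$\rho(t)=\frac1{2d}\sum_j[\varphi(t-\theta_j)+\varphi(t+\theta_j)],\qquad g_b(t)=\frac1{2d}\sum_j\mu_{b,j}[\varphi(t-\theta_j)-\varphi(t+\theta_j)],$$
$$m_b=\frac{g_b}{\rho},\qquad \Gamma_b=d\int m_b^2\,\rho.$$
The odd function $m_b$ is the posterior mean of a randomly chosen, randomly signed entry of $\mu_b$, given that entry's statistic. Our main result is the following lower bound.

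**Theorem 1.** *For every $B_0$ there are $c,C>0$ such that the following holds whenever $B\le B_0$ and $d\ge n\ge C$. For each group $b$, every coordinate-symmetric learner satisfies*
$$\mathcal R_b(\hat f)\ \ge\ \tfrac12\,Q\Big(\big(1+C/\sqrt n\big)\sqrt{\Gamma_b}+C\Big)$$
*with probability at least $c$.*

The next proposition shows that the bound is tight and evaluates it.

**Proposition 1.**

(a) *If $B=O(1)$ and $\Gamma_b\to\infty$, the coordinate-symmetric linear classifier $w_j=m_b(T_j)$ has $\mathrm{mar}_b(w)=\sqrt{\Gamma_b}+o_P(1)$.*

(b) *If $B\log n\to0$, then $\Gamma_b=(1+o(1))E_b$.*

Thus the error on group $b$ can be made to vanish if and only if $\Gamma_b\to\infty$. In that case, the smallest error achievable with probability tending to one is $\exp(-(1+o(1))\Gamma_b/2)$.

In the regime of part (b), this says how far the rates of [1] can be improved:

- By (2), $E_+=(1+O(B^2))L_+$. The best ℓ₂ rate for the majority is always optimal.
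- The best ℓ₂ rate for the minority is optimal if and only if the sum in (1), divided by $d$, is $O(L_-)$. This holds, for example, if $\mu_c$ and $\mu_s$ have the same list of magnitudes.

The extra terms have a simple source. The size of the majority statistic $T_{j,+}$ carries a little information about the block that contains $j$. A nonlinear function of $T_{j,+}$ can therefore treat the two blocks differently, even though no single coordinate can be assigned reliably.

The classifier in Proposition 1 depends on the magnitudes of the means. To remove this dependence, let $K$ be the least integer with $K!\ge n^2$, and let $\mathcal I$ be the set of multi-indices of odd degree at most $K$. Fix $\beta_\pm>0$ with $\beta_++\beta_-=1$. For $\ell\in\mathcal I$, set
$$\hat c_{b,\ell}=\frac{\sum_j\mathrm{He}_{\ell+e_b}(T_j)}{\sqrt{d\,n_b\,\ell!}},\qquad \hat v=\sum_{b=\pm}\sqrt{\beta_b}\,\frac{\hat c_b}{\|\hat c_b\|},\qquad \hat w_j=\sum_{\ell\in\mathcal I}\hat v_\ell\,h_\ell(T_j).\tag{3}$$

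**Theorem 2.** *Suppose that $B\log n\to0$, $R_-\ge0$ and $n_-E_-/\log^3n\to\infty$. Then the classifier (3) satisfies*
$$\mathrm{mar}_b(\hat w)\ge(1-o_P(1))\sqrt{\beta_bE_b}\qquad\text{for both groups } b.$$

With $\beta_\pm=1/2$, both exponents are within a factor two of optimal. If $E_-=o(E_+)$, taking $\beta_+$ small gives a worst-group exponent arbitrarily close to optimal.

Changing the norm can already give the optimal order. For importance weights $\Delta_\pm>0$, which may vary with $n$, let
$$\hat w_p=\arg\min\{\|w\|_p:\ \Delta_{b_i}\langle w,x_i\rangle=y_i\text{ for all }i\}.$$
As in [1], put $\alpha_b=(n_b/\Delta_b^2)/(n_+/\Delta_+^2+n_-/\Delta_-^2)$. Let $q=p/(p-1)$, $M_s=\mathbb E|Z|^s$ and $\gamma_q=M_q/\sqrt{M_{2q-2}}$. Define
$$\sigma_\pm=\sqrt{\alpha_+n_+}\pm\sqrt{\alpha_-n_-},\qquad \kappa_1=1,\qquad \kappa_{k+2}=(q-1-k)\kappa_k.$$

**Theorem 3.** *Fix $1<p<\infty$. If $B\to0$ and $d\ge n^2$, then*
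$$\mathrm{mar}_b(\hat w_p)=\frac{\gamma_q}{\sqrt d}\sum_{k\text{ odd}}\frac{\kappa_k}{k!}\Big(\sigma_+^k\|\mu_c\|_{k+1}^{k+1}+b\,\sigma_-^k\|\mu_s\|_{k+1}^{k+1}\Big)+o_P\big(1+\sqrt{E_b}\big).$$

Every $\kappa_k$ with $k\ge3$ contains the factor $q-2$. Hence ℓ₂ is the only one of these norms for which all the higher terms disappear.

**Corollary 1.** *Let $n_-=1$, $R_+=n^{1.1}$ and $d=4\lceil n^{2.3}/4\rceil$. Let $\mu_c\in\mathbb R^{3d/4}$ and $\mu_s\in\mathbb R^{d/4}$ be constant vectors, each of squared norm $R_+/2$. Then the minority error is as in Table 2. Every unweighted $\hat w_p$ has majority error $\exp(-(1+o_P(1))\gamma_q^2n^{0.9}/2)$.*

**Table 2: Minority error on the instance of Corollary 1.**

| Learner | $\mathcal R_-$ |
|---|---|
| Any rotation-equivariant learner | $\to1/2$ in expectation |
| $\hat w_p$ with $\Delta_\pm=1$, $1<p<2$ | $\to1$ in probability |
| $\hat w_p$ with $\Delta_\pm=1$, $2<p<\infty$ | $\exp\big(-(1+o_P(1))\gamma_q^2(2-q)^2\sqrt n/162\big)$ |
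| Best coordinate-symmetric learner | $\exp\big(-(1+o(1))\sqrt n/27\big)$ |

This instance meets the assumptions of [1] for every fixed failure probability: $R_-=0$, $\|\mu_c\|^2\gg n\log n$, $d\gg nR_+$ and $d\gg n^2\log n$. The first row includes all importance weights and ridge penalties.

The gain is largest at the boundary of those assumptions. Keep the same two blocks and take $d\asymp nR_+$. Lemma 3 in Appendix B, applied in degree three, gives $\Gamma_-\asymp nR_+^2/d$. The optimal minority exponent is then of the same order as the majority exponent, even with $n_-=1$.

## 3 Proof of Theorem 1

The proof has four steps. Step 1 randomizes the instance. Step 2 modifies the test distribution so that each coordinate separately carries no information about the label. Step 3 shows that all coordinates together still leave the label uncertain. Step 4 computes the cost of the modification. Constants depend only on $B_0$, and we write $m=m_b$ and $\Gamma=\Gamma_b$.

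**Step 1.** Let $\Omega$ be the list of the $2d$ points $\omega=(\theta,\nu)=\pm(\theta_j,\mu_{b,j})$. Apply the same uniformly random signed permutation to both means. By symmetry, this does not change the law of $\mathcal R_b(\hat f)$.

Coordinate $i$ now carries a point $\omega_i=(\vartheta_i,\nu_i)\in\Omega$. Given $\boldsymbol\omega=(\omega_i)$, the $T_i\sim\mathcal N(\vartheta_i,I_2)$ are independent, and each has marginal density $\rho$. The deviations of the signed training examples from their group averages are independent of $(\boldsymbol\omega,T)$. We absorb them, with the learner's randomness, into an independent seed $\xi$. Then $\hat f$ is a function of $(T,\xi)$.

Let $\mathbb E_t$ denote the average over $\Omega$ with weights proportional to $\varphi(t-\theta)$, so that $m(t)=\mathbb E_t\nu$. Put $r=\nu-m(t)$ and $v(t)=\mathbb E_tr^2$. For $n\ge4B_0$ we have $|r|\le2\varepsilon\le1$.

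We need two estimates. First, $\rho\ge e^{-B/2}\varphi$ because $\cosh\ge1$, and $\varphi(t-\theta)\le e^{\sqrt B\|t\|}\varphi(t)$. Therefore
$$v(t)\le\mathbb E_t\nu^2\le e^{B/2+\sqrt B\|t\|}R_+/d.$$
By Cauchy–Schwarz,
$$\Gamma\ge\frac{d\,(\int t_b\,g_b)^2}{\int t_b^2\,\rho}\ge\frac{n_bR_+^2}{d(1+B)}.$$
Together these give
$$\mathbb E\sum_iv(T_i)^2\le CR_+^2/d\le C\Gamma.\tag{4}$$
Second, let $\mathbf m=(m(T_i))_{i\le d}$. The function $m^2$ is even and at most $\varepsilon^2$. Hence, given $\boldsymbol\omega$,
$$\mathbb E\|\mathbf m\|^2=\Gamma,\qquad \mathrm{Var}\,\|\mathbf m\|^2\le\varepsilon^2\Gamma.\tag{5}$$

**Step 2.** A signed test coordinate has law $\mathcal N(\nu,1)$. Subtracting $m(t)$ gives $\mathcal N(r,1)$, whose posterior mixture is centered. A small further change makes this mixture exactly symmetric.

**Lemma 1.** *For each $t$ there are densities $D_{\omega,t}$ on $\mathbb R$, $\omega\in\Omega$, such that:*

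1. *$\mathbb E_tD_{\omega,t}(x)$ is an even function of $x$;*
2. *$\chi^2(D_{\omega,t}\,\|\,\mathcal N(r,1))\le C\varepsilon^2v(t)^2$;*
3. *$e^{-3|x|-1}\le D_{\omega,t}(x)/\varphi(x)\le2e^{|x|}$.*

Define the *modified experiment with label $y$* as follows. Given $(\boldsymbol\omega,T,\xi)$, draw a test point $X$ with independent coordinates $yX_i\sim D_{\omega_i,T_i}$. The joint density of $(T_i,X_i)_{i\le d}$ is
$$\frac1{d!}\sum_{\pi\in S_d}\prod_iP^y_{\pi(i)}(t_i,x_i),\qquad P_j^y(t,x)=\frac12\sum_{\omega=\pm(\theta_j,\mu_{b,j})}\varphi(t-\theta)\,D_{\omega,t}(yx).$$
By property 1, the average $\bar P=d^{-1}\sum_jP_j^y$ does not depend on $y$.

**Step 3.** The next lemma handles the dependence created by the permutation. It is proved, with Lemma 1, in Appendix A.

**Lemma 2.** *Let $P_1,\dots,P_d$ be positive densities with average $\bar P$. Suppose that a function $H$ satisfies $H^{-1}\le P_j/\bar P\le H$ for all $j$, and $\int H^4\bar P\le M$. There are $c_0,d_0>0$, depending only on $M$, such that for $d\ge d_0$ and i.i.d. $Y_i\sim\bar P$,*
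$$\Pr\Big[\frac1{d!}\sum_{\pi\in S_d}\prod_iP_{\pi(i)}(Y_i)\ \ge\ c_0\prod_i\bar P(Y_i)\Big]\ge\frac34.$$

By property 3, $\big|\log\big(P_j^y(t,x)/(\varphi(t)\varphi(x))\big)\big|\le C(1+\|t\|+|x|)$, and the same bound holds for $\bar P$. So Lemma 2 applies to each label, with $H=e^{2C(1+\|t\|+|x|)}$.

Both joint densities are therefore at least $c_0\bar P^{\otimes d}$ on a common set of $\bar P^{\otimes d}$-measure at least $1/2$. It follows that the two error probabilities of any randomized test of $y$ sum to at least $c_0/2$.

Let $\tilde e_y$ be the probability that $\hat f(X)\ne y$ in the modified experiment, given $(\boldsymbol\omega,T,\xi)$. We have shown that $\mathbb E\max_y\tilde e_y\ge c_0/4$. With $c_1=c_0/8$, this implies
$$\Pr\big[\max_y\tilde e_y\ge c_1\big]\ge c_1.\tag{6}$$

**Step 4.** Let $\chi_i^2$ be the divergence in property 2 at $(\omega_i,T_i)$. By (4), (5), and the Markov and Chebyshev inequalities, outside an event of probability $c_1/2$ we have
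$$\sum_i\chi_i^2\le C\varepsilon^2\Gamma,\qquad \|\mathbf m\|\le\sqrt\Gamma+C\varepsilon.$$
With probability at least $c_1/2$, these bounds hold together with the event in (6). Fix such an outcome and a label $y$ with $\tilde e_y\ge c_1$. Let $\mathcal E=\{u:\hat f(yu)\ne y\}$ and $\boldsymbol\nu=(\nu_i)$. Cauchy–Schwarz gives
$$\mathcal N(\boldsymbol\nu-\mathbf m,I)(\mathcal E)\ \ge\ \frac{\tilde e_y^{\,2}}{\prod_i(1+\chi_i^2)}\ \ge\ c_1^2e^{-C\varepsilon^2\Gamma}\ \ge\ Q(s)$$
for $s=C'(1+\varepsilon\sqrt\Gamma)$, since $Q(s)\le e^{-s^2/2}$.

By the Neyman–Pearson lemma, a set of $\mathcal N(u,I)$-measure at least $Q(s)$ has $\mathcal N(u',I)$-measure at least $Q(s+\|u-u'\|)$. Hence
$$2\mathcal R_b(\hat f)\ \ge\ \mathcal N(\boldsymbol\nu,I)(\mathcal E)\ \ge\ Q(s+\|\mathbf m\|)\ \ge\ Q\big((1+C\varepsilon)\sqrt\Gamma+C\big).$$
Since $\varepsilon\le\sqrt{B_0/n}$, this proves the theorem. ∎

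## 4 Conclusion

For dense signals, the optimality of importance-weighted ℓ₂ interpolation depends on how the magnitudes of the core and spurious coordinates are distributed. If the two blocks have the same magnitudes, the best rates of [1] cannot be improved. If they differ, majority examples can substitute for minority examples, and $\Gamma_-$ measures exactly how far this can go.

We do not treat unbounded $B$, and our adaptive classifier requires $B\log n\to0$. We determine each group's optimal exponent exactly, but the jointly achievable pairs only within a factor two. It also remains open whether the probability $c$ in Theorem 1 can be taken close to one.

## References

1. K.-W. Lai and V. Muthukumar. Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546, 2024.
2. T. Behnia, K. Wang and C. Thrampoulidis. On how to avoid exacerbating spurious correlations when models are overparameterized. ISIT, 2022.
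3. S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.
4. K. A. Wang, N. Chatterji, S. Haque and T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? ICLR, 2022.
5. G. Kini, O. Paraskevas, S. Oymak and C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. NeurIPS, 2021.
6. E. Mor and Y. Carmon. An analytical model for overparameterized learning under class imbalance. TMLR, 2025.
7. N. Chatterji, S. Haque and T. Hashimoto. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094, 2022.
8. Y. Wald, G. Yona, U. Shalit and Y. Carmon. Malign overfitting: interpolation can provably preclude invariance. arXiv:2211.15724, 2022.
9. A. Fallah, M. I. Jordan and A. Ulichney. The statistical fairness-accuracy frontier. arXiv:2508.17622, 2025.
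10. A. Y. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML, 2004.
11. K. Donhauser, N. Ruggeri, S. Stojanovic and F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. ICML, 2022.
12. D. Akhtiamov and B. Hassibi. The generalization error of stochastic mirror descent on over-parametrized linear models. Preprint, 2023.
13. D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
14. B. Vasudeva, J. W. Lee, V. Sharan and M. Soltanolkotabi. The rich and the simple: on the implicit bias of Adam and SGD. NeurIPS, 2025.
15. Y. Ingster, C. Pouet and A. Tsybakov. Classification of sparse high-dimensional vectors. Phil. Trans. R. Soc. A, 2009.
16. E. Greenshtein and J. Park. Application of non parametric empirical Bayes estimation to high dimensional classification. JMLR, 2009.
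17. T. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
18. E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. IMS Lecture Notes Monogr. Ser., 2009.
19. Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
20. Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.
21. N. Linial, A. Samorodnitsky and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. Combinatorica, 2000.
22. G. P. Egorychev. The solution of van der Waerden's problem for permanents. Adv. Math., 1981. Proved independently by D. I. Falikman, Mat. Zametki, 1981.
23. R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist., 1964.
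24. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
25. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of auxiliary lemmas (Lemmas 1 and 2)

### A.1 Proof of Lemma 1

Fix $t$ and write $v=v(t)\le1$. Let $F(x)=\mathbb E_t\varphi(x-r)$ and $\eta(x)=\min\{1,F(-x)/F(x)\}$. Draw $x\sim\mathcal N(r,1)$, keep it with probability $\eta(x)$, and otherwise replace it by a fresh standard Gaussian. The result has density
$$D_{\omega,t}(x)=\varphi(x-r)\eta(x)+\lambda_\omega\varphi(x),\qquad \lambda_\omega=\int\varphi(x-r)(1-\eta(x))\,dx.$$
Its average is $\min\{F(x),F(-x)\}+(\mathbb E_t\lambda_\omega)\varphi(x)$, which is even. This is property 1.

Since $|r|\le1$, we have $\eta(x)\ge e^{-2|x|}$ and $e^{-|x|-1/2}\le\varphi(x-r)/\varphi(x)\le e^{|x|}$. Together with $0\le\lambda_\omega\le1$, these give property 3.

For property 2, the power series of $\sinh$ gives
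$$|e^{-r^2/2}\sinh(rx)-rx|\le\tfrac32|r|^3\sinh|x|\le|r|^3e^{|x|}.$$
Now $\mathbb E_tr=0$ and $\mathbb E_t|r|^3\le2\varepsilon v$, so
$$|F(x)-F(-x)|=2\varphi(x)\big|\mathbb E_t[e^{-r^2/2}\sinh(rx)]\big|\le4\varepsilon v\,e^{|x|}\varphi(x).$$
Jensen's inequality gives $F\ge e^{-v/2}\varphi\ge\varphi/2$. Thus $1-\eta(x)\le8\varepsilon ve^{|x|}$ and $\lambda_\omega\le C\varepsilon v$. It follows that
$$\Big|\frac{D_{\omega,t}(x)}{\varphi(x-r)}-1\Big|\le C\varepsilon v\,e^{|x|}.$$
Squaring and integrating against $\varphi(x-r)$ proves property 2. ∎

### A.2 Proof of Lemma 2

We use two classical results. A doubly stochastic $d\times d$ matrix has permanent at least $d!/d^d$ [22]. A square matrix with positive entries can be made doubly stochastic by positive scalings of its rows and columns [23].

Let $A$ and $A'$ be positive matrices, with $A'/d$ doubly stochastic. We claim that
$$\log\frac{\operatorname{per}A}{d!}\ \ge\ -\frac1d\sum_{i,j}A'_{ij}\log\frac{A'_{ij}}{A_{ij}}.\tag{7}$$
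Write $A_{ij}=u_iW_{ij}v_j$ with $W/d$ doubly stochastic. The left side of (7) is at least $\sum_i\log u_i+\sum_j\log v_j$. The right side equals this sum minus $d^{-1}\sum A'_{ij}\log(A'_{ij}/W_{ij})$, which is a sum of Kullback–Leibler divergences and is nonnegative. This proves (7).

Take $A_{ij}=P_j(Y_i)/\bar P(Y_i)$. We must bound $\operatorname{per}A/d!$ from below. Every row of $A$ has average one. Write the average of column $j$ as $1+e_j$, so that $\sum_je_j=0$. Each $e_j$ is an average of $d$ independent centered variables bounded in absolute value by $H(Y_i)$. Hence
$$\mathbb E\sum_je_j^2\le M,\qquad \mathbb E\sum_je_j^4\le3M/d.$$
Let $H_0=(4M)^{1/4}$ and $J=\{i:H(Y_i)\le H_0\}$. Each index lies in $J$ independently with probability at least $3/4$. So, for $d\ge d_0(M)$, with probability at least $3/4$,
$$|J|\ge d/2,\qquad \sum_je_j^2\le8M,\qquad \max_j|e_j|\le\frac1{4H_0}.$$
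On this event, set $A'_{ij}=A_{ij}-(d/|J|)\,\mathbf 1\{i\in J\}\,e_j$. These entries are positive, because $A_{ij}\ge1/H_0$ for $i\in J$. All row and column averages of $A'$ equal one. Using $\log x\le x-1$ and $\sum A'_{ij}=\sum A_{ij}$, we get
$$\frac1d\sum_{i,j}A'_{ij}\log\frac{A'_{ij}}{A_{ij}}\le\frac1d\sum_{i,j}\frac{(A'_{ij}-A_{ij})^2}{A_{ij}}\le\frac{dH_0}{|J|}\sum_je_j^2\le16H_0M.$$
By (7), the lemma holds with $c_0=e^{-16H_0M}$. ∎

## B Proofs of Proposition 1 and Theorem 2

### B.1 Hermite expansion of the exponent

On polynomials of degree at most $D$, differentiation in a unit direction has operator norm at most $\sqrt D$ in $L^2(\varphi)$. Since $h(\cdot+\theta)=e^{\theta\cdot\nabla}h$, every such polynomial satisfies
$$\int h(t)^2\varphi(t-\theta)\,dt\le e^{2\sqrt{BD}}\int h^2\varphi\qquad\text{whenever }\|\theta\|^2\le B.\tag{8}$$
For $\ell$ of odd degree, let $c_{b,\ell}=(d\,\ell!)^{-1/2}\sum_j\mu_{b,j}\theta_j^\ell$. For odd $k$, let $s_{b,k}=\sum_{|\ell|=k}c_{b,\ell}^2$. Put $S_b^{(D)}=\sum_{k\le D}s_{b,k}$ and $S_b=S_b^{(\infty)}$.

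**Lemma 3.** *Let $N_k=(n^k-(n_+-n_-)^k)/2$. For every odd $k$ and every $D\ge1$,*
$$s_{b,k}=\frac{(n^k-N_k)R_{b,k}^2+N_kR_{-b,k}^2}{d\,k!},\qquad e^{-2\sqrt{BD}}S_b^{(D)}\le\Gamma_b\le e^{B/2}S_b.$$
*If $B\to0$ and $K!\ge n^2$, then $S_b$ and $S_b^{(K)}$ both equal $(1+o(1))E_b$.*

*Proof.* The multinomial theorem gives
$$s_{b,k}=\frac1{d\,k!}\sum_{i,j}\mu_{b,i}\mu_{b,j}\langle\theta_i,\theta_j\rangle^k.$$
The inner product is $n\,\mu_{+,i}\mu_{+,j}$ if $i$ and $j$ lie in the same block, and $(n_+-n_-)\mu_{+,i}\mu_{+,j}$ otherwise. Write $a_c=\|\mu_c\|_{k+1}^{k+1}$ and $a_s=\|\mu_s\|_{k+1}^{k+1}$. The double sum equals $n^k(a_c^2+a_s^2)+2b(n_+-n_-)^ka_ca_s$, which rearranges to the stated formula.

The Hermite generating function gives $g_b/\varphi=d^{-1/2}\sum_\ell c_{b,\ell}h_\ell$. Hence
$$d\int g_b^2/\varphi=S_b.\tag{9}$$
The upper bound on $\Gamma_b$ follows from $\rho\ge e^{-B/2}\varphi$. For the lower bound, take $h=\sum_{|\ell|\le D}c_{b,\ell}h_\ell$ in $\Gamma_b\ge d(\int g_bh)^2/\int h^2\rho$, and apply (8).

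Finally, $s_{b,1}=L_b\ge n_-R_+^2/d$ and $0\le N_k\le\min\{n^k/2,\ kn^{k-1}n_-\}$. For $B\le1$, inequality (2) yields
$$|S_b-E_b|\le\frac{n_-R_+^2}{d}\sum_{k\ge3}\frac{kB^{k-1}}{k!}=O(B^2)L_b,\qquad S_b-S_b^{(K)}\le\frac{nR_+^2}{d\,K!}\le\frac{L_b}n.\qquad∎$$

### B.2 Proof of Proposition 1

Since $m_b$ is odd, $\mathbb E\,w^\top\mu_b=d\int g_bm_b=\Gamma_b$. The variance of $w^\top\mu_b$ is at most $\varepsilon^2\sum_j\mathbb E\,m_b(T_j)^2=\varepsilon^2\Gamma_b$. By (5), $\|w\|^2$ has the same mean and the same variance bound. Hence $\mathrm{mar}_b(w)=\sqrt{\Gamma_b}+O_P(\varepsilon)$, which proves (a).

The least $K$ with $K!\ge n^2$ is $o(\log n)$. So $B\log n\to0$ implies $BK\to0$, and (b) follows from Lemma 3 with $D=K$. ∎

### B.3 Proof of Theorem 2

Let $c_b=(c_{b,\ell})_{\ell\in\mathcal I}$, so that $\|c_b\|^2=(1+o(1))E_b$. Let $F$ be the matrix with entries $F_{j\ell}=h_\ell(T_j)/\sqrt d$. Then $\hat w=\sqrt d\,F\hat v$.

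Both $\hat c_b$ and $F^\top\mu_b$ have mean $c_b$. By (8) and $|\mathcal I|=O(K^2)$,
$$\mathbb E\|\hat c_b-c_b\|^2=O(K^3/n_b),\qquad \mathbb E\|F^\top\mu_b-c_b\|^2=O(K^2R_+/d)=O(K^2/n).$$
Since $E_+\ge E_-$ and $n_-E_-/K^3\to\infty$, both quantities are $o(\|c_b\|^2)$.

Inequality (8) also gives $\|\mathbb EF^\top F\|\le1+o(1)$. Gaussian hypercontractivity [24] states that $\mathbb Eh^4\le9^K(\mathbb Eh^2)^2$ for a polynomial $h$ of degree at most $K$ in Gaussian variables. Each entry of $F^\top F$ therefore has variance $O(9^K/d)$. As $K^49^K/d\to0$, we obtain $\|F\|\le1+o_P(1)$.

Let $\varrho$ be the cosine of the angle between $c_+$ and $c_-$. Their degree-one parts have inner product $nR_+R_-/d\ge0$. By (2) and Lemma 3, the rest of $c_+$ has norm $O(B)\|c_+\|$. Thus $\varrho\ge-O(B)$. Combining these estimates gives
$$\frac{\mathrm{mar}_b(\hat w)}{\|c_b\|}\ \ge\ \frac{\sqrt{\beta_b}+\varrho\sqrt{\beta_{-b}}}{\big(1+2\varrho\sqrt{\beta_+\beta_-}\big)^{1/2}}-o_P(1).$$
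For $\varrho\ge0$, squaring shows that the fraction is at least $\sqrt{\beta_b}$. For $-O(B)\le\varrho<0$, it equals $\sqrt{\beta_b}+o(1)$. ∎

## C Proofs of Theorem 3 and Corollary 1

### C.1 Proof of Theorem 3

We use two facts about an $n\times d$ standard Gaussian matrix $G$ [25]. If $n/d\to0$, all $n$ of its singular values are $(1+o_P(1))\sqrt d$. Also, for every bounded $V\subset\mathbb R^d$, Chevet's inequality states that
$$\mathbb E\sup_{\|h\|=1,\ v\in V}h^\top Gv\ \le\ C\Big(\mathbb E\sup_{v\in V}\langle z,v\rangle+\sqrt n\,\sup_{v\in V}\|v\|\Big),\qquad z\sim\mathcal N(0,I_d).\tag{10}$$
Constants below may depend on $p$. Let $\psi(t)=\operatorname{sign}(t)|t|^{q-1}$.

**A coordinatewise approximation.** Let $A$ be the matrix with rows $y_ix_i^\top$. Let $U\in\mathbb R^{n\times2}$ have the normalized group indicators as its columns. Column $j$ of $A$ is $A_j\sim\mathcal N(U\theta_j,I_n)$, and $U^\top A_j=T_j$.

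Put $u=(\sqrt{\alpha_+},\sqrt{\alpha_-})$. After a positive rescaling, which does not affect margins, the constraints read $Aw=dM_qUu$. Since $A$ has full row rank almost surely, the Lagrange conditions give $\hat w_p=\psi(A^\top\hat\lambda)$ for some $\hat\lambda\in\mathbb R^n$, with $\psi$ applied entrywise.

Let $\lambda^*\in\mathbb R^2$ minimize
$$\frac1{qd}\sum_j\mathbb E|\langle\lambda,T_j\rangle|^q-M_q\langle\lambda,u\rangle.$$
As $B\to0$, the first term is $(1+o(1))M_q\|\lambda\|^q/q$, uniformly in $\lambda$. Hence $\lambda^*=u+o(1)$. Set $t_j=\langle\lambda^*,T_j\rangle$ and $w_j^*=\psi(t_j)$. The $t_j$ are independent Gaussians with means $o(1)$ and variance $1+o(1)$, uniformly in $j$.

The vector $(I-UU^\top)A_j$ is centered and independent of $T_j$. The first-order condition for $\lambda^*$ therefore gives $\mathbb EAw^*=dM_qUu=A\hat w_p$. Since $\sum_j\mathbb E[\|A_j\|^2\psi(t_j)^2]=O(nd)$, it follows that
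$$\|A(\hat w_p-w^*)\|=O_P(\sqrt{nd}).\tag{11}$$

**The dual vectors are close.** Let $\hat h=\hat\lambda-U\lambda^*$ and $\delta=A^\top\hat h$, so that $(\hat w_p)_j=\psi(t_j+\delta_j)$.

For any $h$, the mean of $A$ contributes at most $\sqrt B\|h\|$ to each entry of $A^\top h$. Apply the singular value bound, and apply (10) with $V$ the unit ball of $\ell_{4/3}$. Since $\sqrt n\le d^{1/4}$, we get, uniformly in $h$,
$$\|A^\top h\|=(1+o_P(1))\sqrt d\,\|h\|,\qquad \|A^\top h\|_4=O_P(d^{1/4})\|h\|.$$
By the Paley–Zygmund inequality, outside an event of arbitrarily small probability there are constants $a>0$ and $L>1$ such that:

- at least $2ad$ indices have $|\delta_j|\ge\|\hat h\|/4$;
- all but $ad$ indices have $1/L\le|t_j|\le L$.

The function $\psi$ is increasing, and $\psi'$ is bounded away from zero on $\{1/(2L)\le|t|\le2L\}$. Hence, for a constant $a'>0$,
$$\langle\hat h,A(\hat w_p-w^*)\rangle=\sum_j\delta_j\big(\psi(t_j+\delta_j)-\psi(t_j)\big)\ \ge\ a'd\,\|\hat h\|\min\{\|\hat h\|,1\}.$$
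Comparing with (11) gives $\|\hat h\|=O_P(\sqrt{n/d})$. In particular, $\|\delta\|_\infty\le\|\delta\|_4=O_P(1)$.

**The classifiers are close.** There are $O_P(n)$ indices with $|t_j|\le n/d$. Together they contribute $O_P(n)$ to $\|\hat w_p-w^*\|_1$. For the other indices we use the elementary bound
$$|\psi(t+\delta)-\psi(t)|\le C|\delta|(|t|+|\delta|)^{q-2}.$$
It shows that their contribution is at most $O_P(1)\sum_js_j|\delta_j|$, where
$$s_j=(1+|t_j|^{q-2})\,\mathbf 1\{|t_j|>n/d\}.$$
Since $q>1$, we have $\mathbb E\sum_js_j(1+|t_j|)=O(d)$ and $\mathbb E\|s\|^2=O(d^2/n)$.

Let $\zeta_j$ be the projection of $A_j-U\theta_j$ onto the orthogonal complement of $U\lambda^*$. The $\zeta_j$ are standard Gaussian vectors in that subspace, independent of all the $t_i$. Moreover, $\|A_j-\zeta_j\|\le C(1+|t_j|)$. Apply (10) conditionally on the $t_i$, with $V=\prod_j[-s_j,s_j]$. This gives
$$\sup_{\|h\|=1}\sum_js_j|\langle h,A_j\rangle|=O_P\big(d+\|s\|_1+\sqrt n\,\|s\|\big)=O_P(d).$$
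Thus $\|\hat w_p-w^*\|_1=O_P(n+d\|\hat h\|)=O_P(\sqrt{nd})$. Also $\|\hat w_p-w^*\|_\infty=O_P((\log d)^{(q-1)/2})$. By Hölder's inequality and $d\ge n^2$,
$$|\langle\hat w_p-w^*,\mu_b\rangle|=O_P(\sqrt{Bd})=o_P(\sqrt d),\qquad \|\hat w_p-w^*\|=o_P(\sqrt d).\tag{12}$$

**The margin of $w^*$.** Chebyshev's inequality and the oddness of $\psi$ give
$$\|w^*\|^2=d\,(M_{2q-2}+o_P(1)),\qquad \langle w^*,\mu_b\rangle=d\int g_b(t)\,\psi(\langle\lambda^*,t\rangle)\,dt+O_P(\sqrt{R_+}).$$
Here $R_+\le Bd/n=o(d)$. By (9), Lemma 3 and Cauchy–Schwarz, the integral term is $O(\sqrt{dE_b})$, and replacing $\lambda^*$ by $u$ changes it by $o(\sqrt{dE_b})$. Together with (12), this yields
$$\mathrm{mar}_b(\hat w_p)=\frac{\sum_j\mu_{b,j}\,\mathbb E\,\psi(\langle u,\theta_j\rangle+Z)}{\sqrt{d\,M_{2q-2}}}+o_P\big(1+\sqrt{E_b}\big).$$

It remains to expand $\mathbb E\,\psi(x+Z)=\sum_{k\text{ odd}}a_kx^k/k!$, where $a_k=\mathbb E[\psi(Z)\mathrm{He}_k(Z)]$ and $a_1=M_q$. Since $t\psi'(t)=(q-1)\psi(t)$, Gaussian integration by parts gives
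$$(q-1)a_k=\mathbb E[Z\psi'(Z)\mathrm{He}_k(Z)]=a_{k+2}+ka_k.$$
Hence $a_k=M_q\kappa_k$. Finally, $\langle u,\theta_j\rangle$ equals $\sigma_+\mu_{+,j}$ on core coordinates and $\sigma_-\mu_{+,j}$ on spurious coordinates. Substituting proves the theorem. ∎

### C.2 Proof of Corollary 1

The instance has
$$B=\frac{2nR_+}{d}\sim2n^{-0.2},\qquad R_-=0,\qquad R_{-,3}=-\frac{2R_+^2}{3d},\qquad \frac{R_+^2}{d}\sim n^{-0.1}.$$

**The optimal error.** In $E_-$, we have $L_-\sim n^{-0.1}$, and the term $k=3$ equals $\frac2{27}n^3R_+^4/d^3\sim\frac2{27}\sqrt n$. By (2), the later terms sum to $O(B^4n^{0.9})=O(n^{0.1})$. Theorem 1 and Proposition 1 give the last row of Table 2.

**The ℓ_p interpolators.** For $\Delta_\pm=1$, we have $\sigma_+=\sqrt n$ and $\sigma_-=(1-2/n)\sqrt n$. Apply Theorem 3 to the minority. The term $k=1$ is $o(1)$. The coefficients $\kappa_k/k!$ are bounded, so by (2) the terms $k\ge5$ sum to $O(B^2n^{0.45})=O(n^{0.05})$. The term $k=3$ gives
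$$\mathrm{mar}_-(\hat w_p)=\Big(\frac{\gamma_q(2-q)}9+o_P(1)\Big)n^{1/4}.$$
Since $q<2$ exactly when $p>2$, this proves the two middle rows. For the majority, the term $k=1$ dominates, and $\mathrm{mar}_+(\hat w_p)=(\gamma_q+o_P(1))n^{0.45}$.

**Rotation-equivariant learners.** Here $\mu_+\perp\mu_-$. The expected error of such a learner is unchanged if $\mu_-$ is drawn uniformly from the sphere of radius $\sqrt{R_+}$ in $\mu_+^\perp$. Consider the pair formed by the minority training example and a minority test point. It is independent of the majority data. For either test label, its $\chi^2$-divergence from $\mathcal N(0,I_{2d})$ is
$$\mathbb E\,e^{2\langle\mu_-,\mu_-'\rangle}-1\ \le\ e^{2R_+^2/(d-1)}-1\ \to\ 0,$$
where $\mu_-'$ is an independent copy of $\mu_-$. We used the bound $\mathbb Ee^{sv_1}\le e^{s^2/(2m)}$ for $v$ uniform on the unit sphere of $\mathbb R^m$. The two test labels thus induce laws at total variation distance $o(1)$, and $\mathbb E\mathcal R_-\to1/2$. ∎
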